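# High-Dimensional Gaussian Process Bandits: The Optimal Regret for Each Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization in $d$ dimensions can be feasible when the objective has the form $g(Ax)$ for a hidden $k\times d$ matrix $A$. Djolonga, Krause and Cevher showed that, if the Hessian of $g$ at the origin is invertible, not knowing $A$ adds at most order $d^7T^{4/5}$ to the regret of $T$ noisy queries. We determine this price for each individual $g$, with no condition on the Hessian. It is an explicit max–min quantity $\Phi_g(d,T)$ over $k$-dimensional ellipsoids. Our lower bound holds for every continuously differentiable $g$, even when $g$ is known. For fixed $k$ and every unknown $g$ in the Reproducing Kernel Hilbert Space (RKHS) of the RBF kernel, our algorithm matches it up to an additive $d+\sqrt T$ and subpolynomial factors in the value and the argument $d$. Under the original assumptions, which include Matérn kernels, we reduce $d^7T^{4/5}$ to $\tilde O(d\sqrt T)$.

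## 1 Introduction

Noisy black-box optimization in many dimensions is hopeless without structure. A common remedy is to assume that the objective depends only on a few unknown linear combinations of its inputs. For this model, the SI-BO algorithm of Djolonga, Krause and Cevher [1, Theorem 5] guarantees

$$R_T\le O\big(\sigma^2k^{11.5}d^7T^{4/5}\log^3(1/\delta)\big)+2R_{UCB},\tag{1}$$

where $R_{UCB}$ is the regret bound of GP-UCB [2] on the true subspace.

This leaves open both the correct rate and what happens without an invertible Hessian. Counting the queries needed to recover $A$ does not settle either question. Some directions are not worth learning, and others can be learned at nearly optimal points, where a query costs little. We give one formula that accounts for both effects, and prove upper and lower regret bounds in terms of it.

**Previous work.** Recovering $A$ from gradients goes back to [3, 4]. Under a conditioning assumption similar to that of [1], regret of order $T^{(k+1)/(k+2)}$, up to factors polynomial in $d$, was obtained in [5]. Simple regret with another subspace estimator is studied in [6].

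Sharp rates on the ball are known for particular shapes of $g$. Up to logarithms, the rate is $d\sqrt T$ for linear rewards [7], phase retrieval [8] and convex ridge losses [9], and $\sqrt{d^pT}$ for sums of $p$-th powers of orthogonal linear forms [10]. The closest work is that of Rajaraman, Han, Jiao and Ramchandran [11], who give link-dependent upper and lower bounds for $k=1$ and a known link satisfying a monotonicity condition. We allow any fixed $k$ and an unknown $g$ of any shape. Recent results on index bandits [12, 13] concern randomly supplied contexts, which is a different problem.

Several of our tools are borrowed. Amplifying a weak correlation through adaptive queries comes from [8, 10, 11], and growing a subspace in stages appears in [14, 15]. We use barycentric spanners [16] and phased elimination [17, Ch. 22]. The lower bound is a van Trees argument [18] in which information is paid for with regret, as in [7].

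The paper makes three contributions:

- We introduce $\Phi_g$ and an algorithm, SG-BO, that attains it without any non-degeneracy assumption (Theorem 4).
- We prove the corresponding lower bound (Theorem 5). For every function in the RKHS of the RBF kernel, this identifies the optimal regret exponent above $\sqrt T$ (Corollary 6).
- We improve (1) in $k$, $d$ and $T$ for all kernels admitted in [1] (Theorem 7).

## 2 Background and Problem Statement

**Goal.** In round $t\le T$ the learner picks $x_t$ in the unit ball $\mathbb B^d$ and observes $f(x_t)=g(Ax_t)$ plus noise. The slightly larger ball in [1] amounts to a rescaling. The *gap* of $z\in\mathbb B^k$ is $\Delta(z)=\max_{\mathbb B^k}g-g(z)$, and the regret is $R_T=\sum_t\Delta(Ax_t)$. We take $d,T\ge2$.

For a subspace $S\subseteq\mathbb R^d$, let $P_S$ be its orthogonal projector and $\Delta_S=\min_{x\in S\cap\mathbb B^d}\Delta(Ax)$. We write $|a|_H^2=a^THa$.

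**Smooth functions.** Suppose $g$ has squared norm at most $B$ in the RKHS of the RBF kernel with length scale $\ell$. By the reproducing property, its derivatives of order $j$ in unit directions are bounded by $\sqrt{B\,(2j-1)!!}/\ell^j$. Its Taylor polynomials and their gradients therefore converge faster than geometrically. This is the only property of the kernel that SG-BO needs.

Our assumptions are the following.

1. The function $g:\mathbb B^k\to[0,1]$ is $C^1$, and $AA^T=I$.
2. The noise is independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known.
3. For a known $C_0$ and every $\Lambda\ge2$, some polynomial of degree at most $C_0\log\Lambda$ approximates $g$ on $\mathbb B^k$ within $\Lambda^{-3}$, in both value and gradient.

Assumption 3 holds on the whole RBF ball, with $C_0$ depending on $B$ and $\ell$. It also holds for polynomials.

## 3 The SG-BO Algorithm

SG-BO (subspace growth) maintains a search space $S$ and enlarges it using derivatives measured at good points of $S$. It takes a regret budget $R$ and parameters $\varepsilon,\delta\in(0,1)$. Put

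$$\Lambda=dT/\delta,\quad K=\Lambda^{\varepsilon/11},\quad \bar R=K^{10}R,\quad N=k\lceil66/\varepsilon\rceil,\quad D=\lceil C_0\log\Lambda\rceil,\quad \beta_l=2K^{-l}.$$

If $\bar R>T$, the algorithm may play arbitrarily. Otherwise let $i_*\le11/\varepsilon$ be the largest $l$ with $\beta_l\ge2R/T$.

> **Algorithm 1** SG-BO (halt whenever $T$ queries have been made)
>
> 1. Let $S$ be the span of $N$ standard Gaussian vectors.
> 2. For each *stage* $i=0,\dots,i_*$, repeat $N$ times the *sweep* $S\leftarrow S+\sum_{l\le i}\mathrm{Probe}(S,\beta_l)$.
> 3. Play any point of $\mathrm{Level}(S,2R/T)$ in all remaining rounds.

Each probe returns a subspace of dimension at most $\dim S+N$. Hence $\dim S$ stays bounded in terms of $k$ and $\varepsilon$.

We write $a\lesssim b$ for $a\le C(\log\Lambda)^Cb$, with $C$ depending only on $k,\varepsilon,\sigma,C_0$. In describing the subroutines we treat $g$ as a polynomial of degree at most $D$ with $\Delta\le2$. Appendix B.1 justifies this.

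We use two standard facts. First, a continuous map $\varphi$ from a compact set into a finite-dimensional space has a *spanner* [16]. This is a set of points whose images are linearly independent and express every $\varphi(x)$ with coefficients in $[-1,1]$. Second, by Markov's inequality, a polynomial of degree $D$ bounded by $M$ on an interval of length $h$ has derivative at most $2D^2M/h$ there.

**Finding good points.** $\mathrm{Level}(V,\beta)$ is phased elimination on a subspace $V$ of bounded dimension, with $1/T\le\beta\le6$. Let $\varphi$ list the monomials of degree at most $D$ on $V$. There are $\lesssim1$ of them.

Start from $X=V\cap\mathbb B^d$. Let $\gamma$ run through $2^j\beta,2^{j-1}\beta,\dots,\beta$, where $j\ge0$ is minimal with $2^j\beta\ge1$. In each phase, sample a spanner of $\varphi$ on $X$ a total of $\lesssim\gamma^{-2}$ times, enough to estimate $f$ within $\gamma/4$ on $X$. Keep the points whose estimate is within $3\gamma/2$ of the best estimate.

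Points within $\gamma$ of the optimum on $V$ survive the phase, and all survivors are within $2\gamma$ of it. So if $\Delta_V\le\beta$, then with probability $1-\Lambda^{-3}$ the call has regret $\lesssim1/\beta$, and its output satisfies

$$\{x\in V\cap\mathbb B^d:\Delta(Ax)\le\beta\}\subseteq X\subseteq\{x:\Delta(Ax)\le3\beta\}.\tag{2}$$

**Subspace learning.** Stepping in a new direction $e_j$ may leave the set of good points. The probe therefore first finds a compensating step $b_j$ inside $S$.

Let $n=d-\dim S$ and $m=\min\{n,\lceil\bar R\beta\rceil\}$. If $n=0$, $\mathrm{Probe}(S,\beta)$ returns $\{0\}$. Otherwise it does the following.

(a) Choose a spanner $x_1,\dots,x_p$ of $x\mapsto\sqrt{1-|x|^2}\,\varphi(x)$ on $\mathrm{Level}(S,\beta)$. Draw a standard Gaussian $p\times N$ matrix $\Omega$.

(b) Draw uniformly random orthonormal vectors $e_1,\dots,e_m\in S^\perp$. For each $j$, compute $X_j=\mathrm{Level}(S+\mathbb Re_j,3\beta)$. Find $b_j\in S$ with $|b_j|\le K$ such that the chords of $\mathbb B^d$ through $x_1,\dots,x_p$ in direction $\nu_j=e_j-b_j$ all lie in $X_j$. If there is none, return $\{0\}$.

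(c) On each chord, compute an estimate $Y_{\alpha j}$ of $\sqrt{1-|x_\alpha|^2}\,\partial_{\nu_j}f(x_\alpha)$ as described below.

(d) Return the subspace $\big\{\sum_j\big(\langle u,b_j\rangle+\sum_\alpha\gamma_\alpha Y_{\alpha j}\big)e_j:\ u\in S,\ \gamma\in\operatorname{range}\Omega\big\}$.

**Handling the noise.** The chord in (c) contains a segment of length $\sqrt{1-|x_\alpha|^2}$ starting at $x_\alpha$. Take $D+1$ spanner nodes for the univariate polynomials on it. Query each node $\lceil\bar R/(m\beta)\rceil$ times, interpolate the averages, and differentiate. The Lagrange polynomials are bounded by one, so by Markov's inequality each average enters $Y_{\alpha j}$ with weight at most $2D^2|\nu_j|$. Given (a) and (b), the errors of the $Y_{\alpha j}$ are thus independent centered Gaussians of variance $\lesssim K^2m\beta/\bar R$.

## 4 Theoretical Analysis

**Overview.** Put $P=AP_SA^T$. When $P$ is invertible, the shortest preimage of $z$ in $S$ is $P_SA^TP^{-1}z$, of squared norm $z^TP^{-1}z$. The points reachable from $S$ therefore form an ellipsoid. It is determined by $P^{-1}-I$, whose eigenvalues are the squared tangents of the angles between $S$ and the true subspace.

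**Definition 1** *For a $k\times k$ matrix $H\succ0$, let*

$$E_H=\{z:|z|^2+|z|_H^2\le1\},\qquad J_H(z)=(1-|z|^2)\,|\nabla g(z)|_H^2 .$$

*For real $d,T\ge1$, let*

$$\Phi_g(d,T)=\sup_{0\prec H\preceq dI}\ \min_{z\in E_H}\ \frac{\Delta(z)}{1/T+J_H(z)/d^2}.$$

Informally, it takes $d^2/J_H(z)$ queries near $z$ to enlarge the ellipsoid. The learner pays $\Delta(z)$ per round until this happens or time runs out. The function $\Phi_g$ is nondecreasing in both arguments.

**Effects of subspace alignment.** The next two lemmas concern polynomial $g$, sufficiently large $\Lambda$, $R\ge d+\sqrt T$ and $\bar R\le T$. Let $S\ne\mathbb R^d$ be the search space before a sweep of stage $i$, and suppose that $P\succeq I/(Kd)$ and $\Delta_S\le\beta_i$. Define

$$H=P^{-1}-I+\Lambda^{-3}I,\qquad \Sigma=I-P+\Lambda^{-3}I,\qquad \Pi(S)=\det P/\det\Sigma .$$

Then $\Sigma\preceq I$ and $\Sigma\preceq H\preceq KdI$. As $S$ grows, $P$ increases and $\Sigma$ decreases. The gradients available at level $l\le i$ form the set

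$$\mathcal A_l=\operatorname{conv}\Big\{\pm\sqrt{(1-|z|^2)/\beta_l}\ \nabla g(z):\ z\in E_{4^{l+1}H},\ \Delta(z)\le\beta_l\Big\},$$

taken to be $\{0\}$ if there is no such $z$. Let $m_l$ be the value of $m$ for $\beta=\beta_l$. Call $S$ *stalled* if, for all $l\le i$ and $a\in\mathcal A_l$,

$$|a|_H^2\le K^7\frac{d^2}{\bar R}+K^2\frac d{m_l}|a|_\Sigma^2\,\mathbf 1\{m_l<n\}.\tag{3}$$

**Lemma 2** *With probability $1-O(\Lambda^{-2})$, the sweep has regret $\lesssim\bar R$ and, unless $S$ is stalled, multiplies $\Pi$ by at least $K$.*

**Lemma 3** *Suppose that for every $0\prec H'\preceq\Lambda^\varepsilon dI$ there is $z\in E_{H'}$ with*

$$\Delta(z)\le R/T+RJ_{H'}(z)/d^2.\tag{4}$$

*If $S$ is stalled, then $\Delta_S\le\max\{\beta_{i+1},2R/T\}$.*

**Regret bounds.** The potential $\Pi$ can grow by a factor $K$ only a bounded number of times. This gives our main result.

**Theorem 4** *Under Assumptions 1–3, let $R\ge2\Phi_g(\Lambda^\varepsilon d,T)+d+\sqrt T$. With probability at least $1-\delta$, SG-BO has*

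$$R_T\le C\,(dT/\delta)^\varepsilon R,$$

*where $C$ depends only on $k,\varepsilon,\sigma,C_0$.*

**Theorem 5** *There is $c=c(k,\sigma)>0$ such that the following holds under Assumptions 1–2 whenever $\log T\le cd$. If $A$ is uniformly random, every algorithm, even one that knows $g$, has*

$$\mathbb E R_T\ge\tfrac12\,\Phi_g(cd/\log T,\;T).$$

Neither constant depends on the conditioning of $g$. Let $R^*(\mathcal G)$ be the minimax expected regret over $g\in\mathcal G$ and all $A$, and let $\Phi_{\mathcal G}=\sup_{g\in\mathcal G}\Phi_g$.

**Corollary 6** *Let $\mathcal G$ be any nonempty set of $[0,1]$-valued functions in a ball of the RBF RKHS. For every $\varepsilon\in(0,1)$ and $\log T\le cd$,*

$$\tfrac12\Phi_{\mathcal G}(cd/\log T,T)\le R^*(\mathcal G)\le C(dT)^\varepsilon\big(\Phi_{\mathcal G}((dT)^\varepsilon d,T)+d+\sqrt T\big).$$

*For each such $g$ and each rational $a\ge2$, there is a rational $\phi$ with $\Phi_g(d,d^a)+d^{a/2}\asymp d^\phi$. At horizon $T=\lfloor d^a\rfloor$,*

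$$R^*(\{g\})+\sqrt T=d^{\phi+o(1)}.$$

**Other kernels.** Assumption 3 fails for Matérn balls. Under the hypotheses of [1], a simpler form of subspace growth covers them.

**Theorem 7** *Let Assumptions 1–2 hold, and let $g\in C^2$ have squared RKHS norm at most $B$ for a kernel admitted in [1]. Suppose that, for known $L$ and $\mu,h\in(0,1/2]$, we have $|\nabla g|\le L$, $\sigma_{\min}(\nabla^2g(0))\ge2\mu$, and $\|\nabla^2g(z)-\nabla^2g(0)\|\le\mu$ for $|z|\le2h$. Then an algorithm achieves, with probability $1-\delta$,*

$$R_T\le C\big(k^3d^2+kd\sqrt T\big)\log^3(d/\delta)+R_{UCB}.$$

*Here $C$ depends only on $\sigma,L,\mu,h$, and $R_{UCB}$ is the $k$-dimensional GP-UCB bound for squared norm $2B$ and confidence $1-\delta/2$.*

Such $L,\mu,h$ exist under the assumptions of [1]. Since $R_T\le T$ and $\min\{T,d^2\}\le d\sqrt T$, the added regret is $\tilde O(d\sqrt T)$ for fixed $k$.

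**Limitations.** SG-BO needs the budget $R$ as input. Its constant grows very quickly with $k/\varepsilon$, and we make no claim about its running time. For Matérn kernels we have Theorems 5 and 7, but no function-by-function upper bound.

## 5 Examples

In place of numerical experiments, we evaluate $\Phi_g$ in several cases. Let $\omega(\eta)=\min_{E_{\eta I}}\Delta$ and

$$\Psi=\sup_{0<\eta\le1}\min\{T\omega(\eta),\,d^2/\eta\}.$$

**Proposition 8** *Let $g\in C^p$ with $p\ge2$, and suppose that the derivatives of $\nabla g$ at $0$ of orders $0,\dots,p-1$ span $\mathbb R^k$. Then, with constants depending on $g$,*

$$c\Psi\le\Phi_g(d,T)\le C(d^p+\Psi),\qquad \Psi\le Cd\sqrt T.$$

*If $\nabla g\neq0$ at every maximizer, then $\Psi\asymp d\sqrt T$ for $T\ge d^2$.*

**Invertible Hessian.** Here $p=2$. By Theorem 5, the term $d\sqrt T$ in Theorem 7 is necessary, up to logarithms, whenever no maximizer is critical and $d^2\le T\le e^{cd}$. Flatter optima are cheaper. If $\omega(\eta)\asymp\eta^q$, then $\Phi_g\asymp d^{2q/(q+1)}T^{1/(q+1)}$ for $T\ge d^2$. An interior maximizer gives $\Phi_g=O(d^2)$.

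**Degenerate Hessian.** A nonzero function in the RBF RKHS extends to an analytic, square-integrable function on $\mathbb R^k$, so it is constant in no direction. Proposition 8 therefore applies to it with some finite $p$. If $|\nabla g(z)|=O(|z|^{p-1})$ and $\Delta(0)>0$, taking $H=dI$ gives $\Phi_g\ge c\min\{T,d^p\}$ for large $d$.

**Directions revealed by other directions.** Let $g=\frac12+\frac14(z_1+z_1^{p-1}z_2)$. If $H_{11}>1$, then $J_H(0)\ge1/16$. Otherwise $(\frac12,0)\in E_H$. The gradients there and at $0$ form a basis, so one of the two points has $J_H\ge c\|H\|$. Also $\min_{E_H}\Delta\le C\|H\|$. Hence $\Phi_g=O(d^2+d\sqrt T)$ for every fixed $p\ge2$.

## 6 Conclusion

For the RBF kernel, the regret caused by an unknown subspace is governed by a $k$-dimensional max–min problem that weighs the gap of a point against the information it carries. No Hessian condition is needed, and knowing $g$ in advance helps little. It remains open to replace $(dT)^\varepsilon$ by logarithms and to extend the characterization to kernels of finite smoothness.

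# Appendix

## A Effects of Subspace Alignment

We take $\Lambda$ so large that every factor hidden in $\lesssim$ is below $K^{1/10}$. Since $\dim S$ is bounded and $n\ge1$, we have $d/C\le n\le d$. We use two facts about random matrices.

**(R1)** Fix $x,x'\in S^\perp$, and let $x_F,x'_F$ be their projections onto the span of $m$ uniformly random orthonormal vectors in $S^\perp$. By $\chi^2$ concentration and polarization, with probability $1-\Lambda^{-3}$,

$$\big|\langle x_F,x_F'\rangle-\tfrac mn\langle x,x'\rangle\big|\lesssim\tfrac{\sqrt m}d|x||x'|.$$

**(R2)** A standard Gaussian $k'\times N$ matrix with $k'\le k$ has least singular value at least $K^{-1/3}$ with probability $1-O(\Lambda^{-2})$. Indeed, it contains $N/k$ independent square blocks, and each has least singular value below $t$ with probability $O(t)$.

### A.1 Proof of Lemma 2

All estimates below hold together with probability $1-O(\Lambda^{-2})$.

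*Regret.* Consider a probe with $\beta\ge\beta_i\ge\Delta_S$, and put $b_j^*=P_SA^TP^{-1}Ae_j$. Then $|b_j^*|=|P^{-1/2}Ae_j|$ and

$$\|P^{-1/2}AP_{S^\perp}\|_F^2=\operatorname{tr}(P^{-1}-I)\le kKd.$$

So (R1) with $m=1$, applied to each row, gives $|b_j^*|^2\lesssim K$ and hence $|b_j^*|\le K$.

Since $A(e_j-b_j^*)=0$, the function $f$ is constant in direction $e_j-b_j^*$. By (2), the chords in this direction have gap at most $3\beta$ and lie in $X_j$. Thus step (b) succeeds. Whichever $b_j$ it selects, all queries in (c) have gap at most $9\beta$. The probe has regret

$$\lesssim\frac{m+1}\beta+m\beta\Big\lceil\frac{\bar R}{m\beta}\Big\rceil\lesssim\bar R+\frac1\beta+d\lesssim\bar R,$$

because $1/\beta\le T/R\le R$.

*The new space contains a noisy gradient.* Suppose $a\in\mathcal A_l$ violates (3). Fix $a$ and $l$ before the sweep, and consider the probe with $\beta=\beta_l$. Let $W$ have columns $\sqrt{1-|x_\alpha|^2}\,\nabla g(Ax_\alpha)$.

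Let $z$ occur in the definition of $\mathcal A_l$. Its shortest preimage $x\in S$ satisfies $1-|x|^2\ge\frac34(1-|z|^2)$, and lies in $\mathrm{Level}(S,\beta)$ by (2). Since $\nabla g(Ax)$ is linear in $\varphi(x)$, the spanner property gives $a=Wc$ with $\|c\|_\infty\le2/\sqrt\beta$.

Apply (R2) to the projection of $\Omega$ onto the row space of $W$, and use $\|\Omega\|\lesssim1$. This gives $\gamma\in\operatorname{range}\Omega$ with $W\gamma=a$ and $|\gamma|\lesssim K^{1/3}/\sqrt\beta$.

Put $v=P_{S^\perp}A^Ta$, so that $|v|\le|a|_\Sigma$. The mean of $\sum_\alpha\gamma_\alpha Y_{\alpha j}$ is $\langle A^Ta,e_j-b_j\rangle$. Choosing $u=P_SA^Ta$ in (d) shows that the new space $S'$ contains

$$y=v_F+\zeta,\qquad\zeta=\textstyle\sum_j\zeta_je_j.$$

Given (a) and (b), the $\zeta_j$ are independent centered Gaussians of variance at most $K^3m/\bar R$. Set

$$\rho^2=\frac dm|a|_\Sigma^2+K^3\frac{d^2}{\bar R}.$$

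Then $|\zeta|^2\lesssim K^3m^2/\bar R$, and (R1) gives $|y|\lesssim m\rho/d$. Primes below refer to $S'$.

*Case 1: $|a|_H^2\ge K^2(d/m)|a|_\Sigma^2$.* Define $\mu>0$ by

$$\mu^2=a^T(I-P)P^{-1}(I-P)a=|a|_H^2-|a|_\Sigma^2.$$

We have $\mu^2\ge|a|_H^2/2$ and $\rho^2\le2|a|_H^2/K^2$, so $\mu\ge K\rho/2$.

Put $w=P^{-1}(I-P)a/\mu$ and $q=P_{S^\perp}A^Tw$. Then $|w|_P=1$, $|q|^2\le Kd$ and $\langle q,v\rangle=\mu$. By (R1), $|q_F|^2\lesssim mK$. Applying (R1) to $\langle q,v_F\rangle$ and a Gaussian tail bound to $\langle q,\zeta\rangle$ gives

$$\big|\langle q,y\rangle-\tfrac mn\mu\big|\lesssim\tfrac md\sqrt K\rho.$$

Hence $\langle q,y\rangle\ge m\mu/(2d)$. Since $y\perp S$, we have $P'\succeq P+Ayy^TA^T/|y|^2$. Therefore

$$\frac{\det P'}{\det P}\ge\frac{|Ay|_{P^{-1}}^2}{|y|^2}\ge\frac{\langle q,y\rangle^2}{|y|^2}\gtrsim K^2,$$

and this ratio is at least $K$.

*Case 2: $|a|_H^2<K^2(d/m)|a|_\Sigma^2$.* Since (3) fails, we must have $m=n$ and $|a|_\Sigma^2\gtrsim K^5d^2/\bar R$. Now $v_F=v$, so $A^Ta$ is within $|\zeta|$ of $S'$. Markov's inequality along chords of $\mathbb B^k$ gives $|a|^2\lesssim1/\beta\le T$. Thus

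$$|a|_{\Sigma'}^2\le|\zeta|^2+\Lambda^{-3}|a|^2\lesssim K^3d^2/\bar R,$$

and so $|a|_{\Sigma'}^2\le|a|_\Sigma^2/K$. Together with $\Sigma'\preceq\Sigma$, this gives $\det\Sigma'\le\det\Sigma/K$. ∎

### A.2 Proof of Lemma 3

We remove the second term of (3) by induction on the level. The main step is the inclusion

$$\mathcal A_{l+1}\subseteq\lambda\big(\mathcal A_l+\{e:|e|_\Sigma^2\le Kd\beta_l\}\big),\qquad1\le\lambda\lesssim1,\tag{5}$$

for $l<i$. We prove it by comparing support functions.

Fix $\theta$ with $|\theta|_{\Sigma^{-1}}=1$, and a point $z\in E_{4^{l+2}H}$ with $\Delta(z)\le\beta_{l+1}$. Let $s=1-|z|^2$ and $r_0=2^{-i_*-5}\sqrt{s/(Kd)}$. We have

$$|\theta|\le1,\qquad|\theta|_H^2\le Kd,\qquad|\langle z,\theta\rangle|\le|z|_H\le2^{-l-2}\sqrt s.$$

For $|t|\le r_0$ it follows that $1-|z+t\theta|^2\ge s/2$ and $|z+t\theta|_H\le2^{-l-1}\sqrt{s/2}$. In particular $z+t\theta\in E_{4^{l+1}H}$.

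Let $\psi(t)=\Delta(z+t\theta)$, and let $r\le r_0$ be maximal with $\psi\le\beta_l$ on $[-r,r]$. Markov's inequality gives $|\psi''|\le M:=D^4\beta_l/r^2$ there. As in Glaeser's inequality [19], nonnegativity of $\psi$ yields $|\psi'(0)|t\le\beta_{l+1}+Mt^2/2$ for $0\le t\le r$. Taking $t=\sqrt{\beta_{l+1}/M}\le r$ gives

$$\sqrt{s/\beta_{l+1}}\;|\psi'(0)|\le\tfrac32D^2\sqrt{s\beta_l}\,/r.$$

If $r=r_0$, the right side is $\lesssim\sqrt{Kd\beta_l}$, which is the support function at $\theta$ of the ellipsoid in (5).

If $r<r_0$, then $\psi$ equals $\beta_l$ at an endpoint, so $|\psi'|\ge\beta_l/(2r)$ somewhere in $[-r,r]$. That point shows that the support function of $\mathcal A_l$ at $\theta$ is at least $\sqrt{s\beta_l/2}/(2r)$. This proves (5).

Let $\kappa_l=\max_{a\in\mathcal A_l}|a|_H$. Since $\bar R\ge d$, we have $m_0=n$, and (3) gives $\kappa_0^2\le K^7d^2/\bar R$.

Write $a\in\mathcal A_{l+1}$ as $\lambda(a'+e)$ according to (5). By definition $\mathcal A_{l+1}\subseteq\sqrt K\mathcal A_l$, so $e=a/\lambda-a'\in2\sqrt K\mathcal A_l$. Apply (3) to $e/(2\sqrt K)$, noting that $m_l<n$ implies $m_l\ge\bar R\beta_l$. This gives

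$$|e|_H^2\le(4K^8+K^3)\,d^2/\bar R.$$

Hence $\kappa_{l+1}\le\lambda(\kappa_l+3K^4d/\sqrt{\bar R})$. The number of levels is bounded, so for all $l\le i$,

$$\kappa_l^2\lesssim K^8d^2/\bar R=d^2/(K^2R).$$

Finally, take $z$ from (4) with $H'=4^{i_*+1}H\preceq\Lambda^\varepsilon dI$. It is reachable from $S$, so $\Delta_S\le\Delta(z)$. If $\Delta(z)\le\beta_{i+1}$ we are done. Otherwise $\beta_{l+1}<\Delta(z)\le\beta_l$ for some $l\le i$, and

$$J_{H'}(z)\le4^{i_*+1}\beta_l\kappa_l^2\lesssim\Delta(z)\,d^2/(KR).$$

The last term of (4) is then at most $\Delta(z)/2$, so $\Delta(z)\le2R/T$. ∎

## B Regret Bounds

### B.1 Proof of Theorem 4

Since $R_T\le T\le\Lambda$, we may assume that $\Lambda$ is large and $\bar R\le T$.

Replace $g$ by the polynomial of Assumption 3. The regret of any query sequence changes by at most $2T\Lambda^{-3}$. By Pinsker's inequality, the law of the first $T$ rounds changes by $O(\Lambda^{-2})$ in total variation.

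Let $\bar d=\Lambda^\varepsilon d$. For the original $g$, each $0\prec H'\preceq\bar dI$ has a point $z\in E_{H'}$ with

$$\Delta(z)\le R/(2T)+RJ_{H'}(z)/(2\bar d^2).$$

The replacement changes $\Delta$ by at most $2\Lambda^{-3}$. The old $J_{H'}$ is at most twice the new one plus $2\bar d\Lambda^{-6}$. So the polynomial satisfies (4).

We analyze a run in which the subroutines are allowed to finish, since halting only lowers the regret. If $G$ holds the initial Gaussian vectors, then $P\succeq AGG^TA^T/\|G\|^2$. By (R2) and $\|G\|^2\lesssim d$, we have $P\succeq I/(Kd)$ from the start. Hence $\Pi$ always lies in $[\Lambda^{-2k},\Lambda^{3k}]$. It can grow by a factor $K$ at most $55k/\varepsilon<N$ times.

Stage $0$ starts with $\Delta_S\le\beta_0$. Suppose stage $i$ starts with $\Delta_S\le\beta_i$. By Lemma 2, one of its sweeps starts from a space that is stalled or equals $\mathbb R^d$. By Lemma 3, the stage ends with $\Delta_S\le\max\{\beta_{i+1},2R/T\}$.

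By induction, $\Delta_S\le2R/T$ after stage $i_*$. By (2), step 3 has regret $\lesssim T/R+R\lesssim R$. The number of sweeps is bounded, so the total regret is $\lesssim K^{10}R$, hence at most $\Lambda^\varepsilon R$. The failure probability is $O(\Lambda^{-2})\le\delta$. ∎

### B.2 Proof of Theorem 5

Let $d_-=cd/\log T\ge1$. Fix $0\prec H\preceq d_-I$, and let $\phi$ be the inner minimum in the definition of $\Phi_g(d_-,T)$. Suppose for contradiction that $\mathbb ER_T<\phi/2$. On $E_H$ we have

$$\Delta\ge\phi/T,\qquad J_H\le d_-^2\Delta/\phi.\tag{6}$$

Rotate $\mathbb R^k$ so that $H=\operatorname{diag}(\eta_a)$. Let $A$ consist of the first $k$ rows of a Haar-distributed $O\in SO(d)$.

For $a\le k<b$, let $D_{ab}$ differentiate along left multiplication of $O$ by rotations of the $(a,b)$ plane. For $y=Ox$, this means $D_{ab}y_a=y_b$ and $D_{ab}y_b=-y_a$. For a function $F$ of $z=Ax$,

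$$\sum_{a\le k<b}\eta_a(D_{ab}F)^2\le(1-|z|^2)\,|\nabla F|_H^2.\tag{7}$$

*A stopped experiment.* Queries outside $E_H$ may be very informative. We exclude them with a random alarm that depends smoothly on $A$.

Let $X(z)=|z|_H^2/(1-|z|^2)\in[0,\infty]$, so that $E_H=\{X\le1\}$. Choose a smooth $\chi$ with values in $[0,1]$ and $|\chi'|\le3$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty]$. Put $\ell=\log(8T)$ and

$$\pi(z)=\exp\big(-\ell\,\chi(X(z))^2\big).$$

This function is smooth on the ball, since it equals one near the boundary.

After each query $x_t$, an alarm rings with probability $\pi(Ax_t)$. If it rings, the record stops before the reward is revealed. The record includes the algorithm's random seed, and its queries form an initial segment of the true run. Its likelihood $p_O$ is $C^1$ in $O$. Define

$$\mathcal I=\mathbb E\sum_{a\le k<b}\eta_a(D_{ab}\log p_O)^2.$$

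*The information is small.* Score increments are martingale differences, so their contributions to $\mathcal I$ add. Rewards are recorded only in $E_H$. By (6) and (7), they contribute at most $d_-^2\,\mathbb ER_T/(\sigma^2\phi)$.

For the alarms, $\nabla X=2(H+XI)z/(1-|z|^2)$. On $E_H$ this gives $(1-|z|^2)|\nabla X|_H^2\le4(1+d_-)^2$. Also $1-\pi\ge\chi(X)^2/2$. So one alarm variable contributes at most

$$\frac{(1-|z|^2)|\nabla\pi|_H^2}{\pi(1-\pi)}\le288\,\ell^2(1+d_-)^2\,\pi(z),$$

and it contributes zero where $\pi=1$. The expected sum of $\pi(Ax_t)$ over the record is the probability of an alarm, which is at most one. Hence

$$\mathcal I\le d_-^2\big(\sigma^{-2}+1152\,\ell^2\big).\tag{8}$$

*Small information implies poor alignment.* Let $x$ be the last recorded query, and let $\bar x=x/|x|$, or a fixed unit vector if $x=0$. Put $y=O\bar x$, $s=\sum_{b>k}y_b^2$ and $d'=d-k-2$. For small $c$ we have $d'\ge d/2$.

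For $\tau>0$, let $u_{ab}=y_ay_b/(s+\tau)$ and $X_\tau=\sum_a\eta_ay_a^2/(s+\tau)$. Direct differentiation gives

$$\sum_{b>k}D_{ab}u_{ab}=\frac{s-(d-k)y_a^2}{s+\tau}+\frac{2sy_a^2}{(s+\tau)^2}\le1-\frac{d'y_a^2}{s+\tau}.$$

Moreover $\sum_{a,b}\eta_au_{ab}^2\le X_\tau$.

For each fixed record, Haar invariance gives $\int D_{ab}(u_{ab}p_O)\,dO=0$. Since $D_{ab}p_O=0$ wherever $p_O=0$, it follows that $\mathbb ED_{ab}u_{ab}=-\mathbb E[u_{ab}D_{ab}\log p_O]$. Summing with weights $\eta_a$ and using Cauchy–Schwarz,

$$d'\,\mathbb EX_\tau\le\operatorname{tr}H+\sqrt{\mathcal I\,\mathbb EX_\tau}\le\operatorname{tr}H+\frac{d'}2\mathbb EX_\tau+\frac{\mathcal I}{2d'}.$$

Let $\tau\downarrow0$ and use $X(Ax)\le X(A\bar x)$. By (8), for small enough $c$,

$$\mathbb EX(Ax)\le2kd_-/d'+\mathcal I/d'^2\le1/8.$$

*Conclusion.* An alarm at a point with $X>1/2$ therefore has probability at most $1/4$. An alarm at a point with $X\le1/2$ has probability at most $Te^{-\ell}=1/8$. So with probability at least $5/8$ there is no alarm, and then all $T$ queries lie in $E_H$. By (6), $\mathbb ER_T\ge5\phi/8$, a contradiction. Taking the supremum over $H$ finishes the proof. ∎

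### B.3 Proof of Corollary 6

The first claim follows from Theorem 5 and from Theorem 4 with $\delta=1/T$ and $\varepsilon/2$ in place of $\varepsilon$.

For the second, let $F(d)=\Phi_g(d,d^a)+d^{a/2}$. This function is first-order definable from real arithmetic and analytic functions restricted to compact boxes. Every such positive function of one variable is asymptotic to $c'd^\phi$ with $\phi$ rational [20].

By monotonicity of $\Phi_g$ and the first claim, $R^*(\{g\})+\sqrt T$ lies between $\frac12F(cd/\log T)$ and $C(dT)^\varepsilon F((dT)^\varepsilon d)$ for large $d$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

### B.4 Proof of Theorem 7

The notation in this subsection is local, and constants depend on $\sigma,L,\mu,h$. Put

$$N=\lceil Ck\log(d/\delta)\rceil,\qquad\theta=\frac{\mu h}{48\sqrt N},\qquad s=\min\Big\{\frac1{2k},\frac{kd}{\sqrt T}\Big\}.$$

*Algorithm.* Build a matrix $G$ with $N$ columns, one at a time. Let $S$ be the span of the existing columns, and draw $\zeta\sim\mathcal N(0,Q)$ with $Q=\frac{h^2}{16}(P_S/N+I/d)$. Let $x=\zeta$ if $|\zeta|\le h$, and $x=0$ otherwise.

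Observe $y_j$ at $x+hu_j$ for $m$ independent uniform unit vectors $u_j$, and append the column $\frac d{hm}\sum_jy_ju_j$. At the end, let the rows of $\hat A$ be the top $k$ left singular vectors of $G$, and run GP-UCB on $\hat g(z)=f(\hat A^Tz)$.

*Noise.* By [21], a column has conditional mean $A^T\nabla\bar g(Ax)$, where $\bar g(z)=\mathbb Eg(z+hAb)$ and $b$ is uniform in $\mathbb B^d$. Let $\Xi$ be the matrix of errors.

For unit vectors $e$ and $c$, the quantity $e^T\Xi c$ is a sum of martingale differences. The $m$ terms from column $t$ have conditional subexponential norm $O(|c_t|\sqrt d/m)$. Bernstein's inequality and a union bound over $\frac14$-nets give, for $m\ge d+N$ and with probability $1-\delta/4$,

$$\|\Xi\|\le\tau:=C\sqrt{d(d+N)/m}.$$

Choose the least $m$ with $\tau\le\theta\sqrt s/2$. The number of queries is $Nm=O(k^2d^2\log^3(d/\delta)/s)$.

*Growth.* At a given step, let $\Gamma=AGG^TA^T$ have least eigenvalue $\lambda^2$, with unit eigenvector $e$. Suppose that $\lambda<\theta$ and that the errors so far have norm at most $\tau$. Let $u$ be the unit vector along $\nabla^2g(0)e$. Then $\partial_u\partial_e\bar g\ge\mu$ on the ball of radius $h$.

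The vector $u$ has the unit preimage $A^Tu$. If $\lambda>0$, it also has a preimage in $S$ of norm at most $1+\tau/\lambda\le2\theta/\lambda$. Hence some $w$ with $|w|_{Q^{-1}}\le1$ satisfies

$$Aw=\frac h{8\sqrt N\,\theta}\,Mu,\qquad M=\max\{\lambda,\theta/\sqrt d\}.$$

In particular $|w|\le h/2$.

Let $F=\{x:|x|\le h,\ |\partial_e\bar g(Ax)|\ge3M\}$. With probability at least $1/2$ we have $|\zeta|\le h/2$. In that case $\partial_e\bar g$ changes by at least $6M$ between $A\zeta$ and $A(\zeta+w)$, so $\zeta$ or $\zeta+w$ lies in $F$. Cauchy–Schwarz for the Gaussian shift gives $\Pr(\zeta+w\in F)\le\sqrt{3\Pr(\zeta\in F)}$. Thus $\Pr(\zeta\in F)\ge1/16$.

By Chebyshev's inequality, the new error along $A^Te$ is at most $\tau/\sqrt d\le M$ with conditional probability at least $1/2$. So with probability at least $1/32$, the new column has a component of size at least $2M$ along $A^Te$. This at least doubles $\det(\Gamma+\theta^2I/d)$.

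While $\|\Xi\|\le\tau$, we have $\|AG\|\le L\sqrt N+\tau$, which allows only $O(k\log(dN))$ doublings. By a Chernoff bound, with probability $1-\delta/2$ we end with both $\|\Xi\|\le\tau$ and $\lambda\ge\theta$.

*Regret.* Every unit $v\in\mathbb R^k$ now equals $AGc$ with $|c|\le1/\theta$. The vector $A^Tv$ is within $\tau/\theta$ of $Gc$. Since $\sigma_{k+1}(G)\le\tau$, the vector $Gc$ is within $\tau/\theta$ of the row space of $\hat A$. Hence all singular values of $A\hat A^T$ are at least $\sqrt{1-s}$.

The image of $\mathbb B^k$ under $A\hat A^T$ thus contains $\sqrt{1-s}\,\mathbb B^k$, so $\max\hat g\ge\max g-Ls$. Lemma 3 of [1] states that $\|\hat g\|^2\le|\det A\hat A^T|^{-1}\|g\|^2$, and this is at most $(1-s)^{-k/2}B\le2B$. The regret is at most $Nm+LsT+R_{UCB}$, as claimed. ∎

## C Proof of Proposition 8

*Upper bound.* Let $\eta=\|H\|$, with unit eigenvector $\theta$. The ellipsoid $E_H$ contains $E_{\eta I}$, the ball of radius $(1+\eta)^{-1/2}$. So the inner minimum in Definition 1 is at most $T\omega(\eta)$.

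By the spanning hypothesis and compactness, the Taylor polynomial of $\partial_\theta g$ of degree $p-1$ has a coefficient bounded away from zero, uniformly in $\theta$. The remainder is uniformly $o(|z|^{p-1})$. By equivalence of norms on polynomials, there is $r_1\le1/2$ such that

$$\max_{|z|\le r}|\partial_\theta g(z)|\ge cr^{p-1}\qquad\text{for all }r\le r_1.$$

Taking $r=r_1/\sqrt{1+\eta}$ bounds the inner minimum by $Cd^2(1+\eta)^{p-1}/\eta$. This is $O(d^p)$ for $1\le\eta\le d$, and $O(d^2/\eta)$ for $\eta\le1$. Hence $\Phi_g\le C(d^p+\Psi)$. Since $g$ is Lipschitz, $\omega(\eta)\le C\eta$, and so $\Psi\le Cd\sqrt T$.

*Lower bound.* For a unit vector $e$, the curve

$$t\mapsto z+\big(\sqrt{1-|z|^2}\,\sin t+\langle z,e\rangle(\cos t-1)\big)e$$

stays in the ball. Along it, $\Delta$ is a nonnegative function $\psi$ on $\mathbb R$ with uniformly bounded second derivative. Glaeser's inequality $\psi'(0)^2\le2\psi(0)\sup|\psi''|$ gives

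$$(1-|z|^2)|\nabla g(z)|^2\le C\Delta(z).$$

Thus $J_{\eta I}\le C\eta\Delta$, and choosing $H=\eta I$ yields $\Phi_g\ge c\Psi$.

If no maximizer is critical, then $|\nabla g|^2+\Delta\ge c$ by compactness. The last display then gives $\Delta(z)\ge c'(1-|z|^2)$, so $\omega(\eta)\asymp\eta$ on $(0,1]$. Taking $\eta=d/\sqrt T$ completes the proof. ∎
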